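# How Many Proposal Laws Does Efficient Simulation of Subexponential Compound Sums Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study importance sampling for $\mathbb P(Z_1+\dots+Z_M>b)$, where the $Z_i$'s are i.i.d. and subexponential and $M$ is an independent light-tailed count. The sampler draws each increment from one of $K$ laws fixed in advance, and may use the whole past to choose among them. Let $\ell=-\log\mathbb P(Z_1>b)$. For every subexponential law and every $\varepsilon>0$, we show that a relative second moment $O(\ell^3e^{\varepsilon\sqrt{\ell/K}})$ is attainable, and that vanishing relative error is attainable when $K$ is at least a constant multiple of $\ell$. Conversely, let $M$ be geometric or negative binomial, and prescribe nondecreasing functions $K=o(\ell)$ and $h=o(\sqrt{\ell/K})$. We construct a subexponential law, with all moments finite, for which every such sampler has relative second moment at least $e^h$ along a sequence of thresholds. Strong efficiency over the whole subexponential class therefore requires order $\ell$ laws, and that many suffice. The upper bounds concern variance, not computing time.

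## 1 Introduction

Consider the compound sum $S_M=Z_1+\dots+Z_M$. The $Z_k$'s are independent and identically distributed (i.i.d.) real random variables with a subexponential law $F$, and $M$ is an independent count with an exponential moment. Geometric counts arise in queueing and negative binomial counts in insurance. We are interested in estimating

$$u(b)=\mathbb P(S_M>b)$$

by importance sampling as $b\nearrow\infty$. An estimator is *strongly efficient* if its relative second moment, that is, its second moment divided by $u(b)^2$, stays bounded.

Blanchet and Li (2008) obtained strong efficiency with no regularity assumption on the tail of $F$ beyond subexponentiality. Their sampler uses a continuum of proposal laws, one for each value of the running sum. Each law needs its own generation routine and its own normalizing integral. It is natural to try to replace this continuum by a small table prepared in advance. Our goal is to find how small the table can be, and how much variance a smaller one costs.

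Let $R_K(b)$ be the best relative second moment among samplers that have $K$ laws to choose from at each step. We place no limit on the memory or computation behind the choice. Put $\ell=-\log\mathbb P(Z_1>b)$, which equals $\log(1/u(b))+O(1)$. Theorem 2 shows that, for every subexponential $F$ and all $\varepsilon,c>0$,

$$R_K(b)=O\big(\ell^3e^{\varepsilon\sqrt{\ell/K}}\big)\ \text{ uniformly in }K,\qquad R_K(b)\to1\ \text{ if }K\ge c\ell. \tag{1}$$

Theorem 1 gives the converse. If $\mathbb P(M\ge2)>0$, every prescribed nondecreasing table size $K=o(\ell)$ fails to be strongly efficient for some subexponential $F$. For geometric and negative binomial counts, $\log R_K(b)$ can exceed any prescribed nondecreasing function that is $o(\sqrt{\ell/K})$, along a sequence of thresholds. For these counts and $K=o(\ell/\log^2\ell)$, the best guarantee over the subexponential class is therefore exactly $\log R_K(b)=o(\sqrt{\ell/K})$. The case $K=1$ is state-independent sampling.

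Small tables are known to work for regular tails. Asmussen, Binswanger and Højgaard (2000) and Juneja and Shahabuddin (2002) constructed state-independent samplers that are logarithmically efficient, meaning that the relative second moment is $e^{o(\ell)}$. The second paper treats geometric sums under conditions on the hazard rate. With $K=1$, (1) improves this guarantee to $e^{o(\sqrt\ell)}$ and needs no such conditions. For regularly varying increments, Dupuis, Leder and Wang (2007) gave a strongly efficient state-dependent sampler. Juneja (2007) and Murthy, Juneja and Blanchet (2014) reached vanishing relative error by treating the event of one big jump separately; the latter's sampler for sums uses only three laws.

The closest negative result we know is that of Bassamboo, Juneja and Zeevi (2007). It rules out efficient i.i.d. changes-of-measure for level crossing within a busy cycle. It does not cover compound sums with a light-tailed count, or samplers that switch between laws. Our lower bound covers both, and shows that the success of a few laws under regular variation does not extend to the subexponential class.

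The square root has an arithmetic origin. Given $w$ distinct positive integers up to $\tau$ with no common factor, every integer beyond order $\tau^2/w$ is a sum of them. Erdős and Graham (1972) proved this using Kneser's theorem. We prove an analogue for renewal processes, using Pollard's inequality instead. It implies that, once $w$ ranges of increment sizes are set aside, a single exponential tilt serves all other increments of hazard at most $\tau$, provided they number at least order $\tau/w$. A relevant path has at most order $\ell/\tau$ increments of hazard about $\tau$. With $w=K$, these two numbers agree at $\sqrt{\ell/K}$.

Section 2 defines the class of samplers and gives a general second moment inequality. Section 3 constructs the counterexample. Section 4 develops the renewal bound and the tilts. Section 5 describes the resulting algorithm and proves (1).

## 2 Changes-of-measure with finitely many laws

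For a finite measure $G$, write $\bar G(x)=G((x,\infty))$ and let $|G|$ be its total mass. The law $F$ is *subexponential* if $\bar F>0$ everywhere and $\mathbb P(Z_1^++Z_2^+>x)\sim2\bar F(x)$. Let $p_n=\mathbb P(M=n)$ and $\ell=\ell(b)=-\log\bar F(b)$.

**Assumption 1** *$\mathbb EM>0$, and $\mathbb Ee^{cM}<\infty$ for some $c>0$.*

We use two standard facts about subexponential laws on $\mathbb R$; see Foss, Korshunov and Zachary (2013), Chapters 2 and 3. First, under Assumption 1,

$$u(b)\sim\mathbb EM\cdot\bar F(b). \tag{2}$$

Second, $\bar F(x-1)\sim\bar F(x)$. Hence for each $\delta>0$ there is a constant $C$ with

$$\bar F(x-y)\le Ce^{\delta y}\bar F(x),\qquad x\in\mathbb R,\ y\ge0. \tag{3}$$

**Definition 1** *A $K$-law sampler draws a count $n$ from an arbitrary distribution and then draws $Z_1,\dots,Z_n$ in order. For each pair $(n,i)$, laws $\rho_{n,i,1},\dots,\rho_{n,i,K}$ are fixed in advance. The increment $Z_i$ is drawn from $\rho_{n,i,k}$, where $k$ is any function of $n,Z_1,\dots,Z_{i-1}$ and auxiliary randomness. All of these choices may depend on $F$, on the law of $M$ and on $b$.*

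Let $\mathbb Q$ be the law of the sampled finite sequence, let $\mathbb P$ be the law of $(Z_1,\dots,Z_M)$, and let $S$ denote the sum of the sequence. We require $\mathbb P\ll\mathbb Q$ on $\{S>b\}$ and set

$$L=\frac{d\mathbb P}{d\mathbb Q}\,I(S>b),\qquad R_K(b)=\inf\frac{\mathbb E^{\mathbb Q}L^2}{u(b)^2},$$

where the infimum is over $K$-law samplers. A likelihood ratio that also involves the auxiliary randomness has conditional mean $L$, so it cannot do better. The class contains mixtures of $K$ product measures, samplers driven by a $K$-state hidden chain, and state-dependent mixtures of $K$ tabulated laws.

**Lemma 1** *Let $I_1,\dots,I_N$ be disjoint Borel sets, and likewise $J_1,\dots,J_N$. Suppose that each $E_j=J_j\times I_j^n$ lies in $\{S>b\}$ and has $F^{\otimes(n+1)}$-measure at least $\beta$. Then every $K$-law sampler satisfies*

$$\mathbb E^{\mathbb Q}L^2\ge p_{n+1}^2\,\beta^2N^2\,(N/K)^n .$$

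**Proof.** Let $r_{1,j}$ be the probability under $\mathbb Q$ that the count is $n+1$ and $Z_1\in J_j$. For $i\ge2$ let $r_{i,j}=\max_k\rho_{n+1,i,k}(I_j)$. Successive conditioning gives $\mathbb Q(E_j)\le\prod_{i=1}^{n+1}r_{i,j}$. Disjointness gives $\sum_jr_{1,j}\le1$, and $\sum_jr_{i,j}\le K$ for $i\ge2$.

By the arithmetic-geometric mean inequality, the geometric mean of the $\mathbb Q(E_j)$ is at most $N^{-1}(K/N)^n$. The same inequality then gives $\sum_j1/\mathbb Q(E_j)\ge N^2(N/K)^n$. Finally, Cauchy–Schwarz gives $\mathbb E^{\mathbb Q}[L^2;E_j]\ge(p_{n+1}\beta)^2/\mathbb Q(E_j)$. ■

## 3 Lower bound for subexponential increments

We need a law under which $b$ can be reached in $N$ incompatible ways. In the $j$-th way, one large increment is followed by $n$ medium increments, all of a size determined by $j$. No other way should be much more likely. Like other irregular subexponential examples (see Denisov, Foss and Korshunov (2010)), the law is built in stages. We first describe one stage.

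Fix integers $s,n,N\ge1$ and a rate $\eta\in(0,1)$. Put

$$T=2snN,\quad\Lambda=5nT,\quad D=(n+1)^N,\quad m=2\Lambda D,\quad\Gamma=4\Lambda/\eta,\quad b=\Gamma(m-\tfrac12).$$

For $1\le j\le N$, let the measure $\gamma$ have

- a *medium* atom of mass $e^{-T-j}$ at $x_j=D-(n+1)^{N-j}$;
- a *large* atom of mass $e^{-\Lambda+n(T+j)}$ at $z_j=m-nx_j$.

Obtain $G$ from $\gamma$ by multiplying positions by $\Gamma$ and convolving with the exponential law of rate $\eta$. With $\mathrm{Cat}_r$ denoting the Catalan numbers, define

$$H=\sum_{r\ge1}\mathrm{Cat}_{r-1}\,s^{r-1}G^{*r}.$$

**Lemma 2** *If $e^{T/2}\ge32s$, then $H$ is finite and has a finite exponential moment. Moreover,*

$$H*H\le H/s,\qquad\bar H(x-y)\le e^{\eta y}\bar H(x)\quad(x\in\mathbb R,\ y\ge0), \tag{4}$$

$$e^{-\Lambda}\le\bar H(b)\le2(16s)^nNe^{-\Lambda}. \tag{5}$$

*For fixed $s$ and $\eta$, $\int(1+x^s)H(dx)\to0$ as $nN\to\infty$.*

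**Proof.** Let $A=4s$, so that $e^{T/2}\ge8A$ and the coefficient of $G^{*r}$ lies in $[1,A^{r-1}]$. The total medium mass $\mu_1$ and the total large mass $\mu_2$ satisfy

$$\mu_1\le e^{-T},\qquad\mu_2\le2e^{-\Lambda+nT+T/2}\le2e^{-7nT/2}.$$

Thus $|\gamma|\le2e^{-T}$ and $A|\gamma|\le1/4$. This gives finiteness and an exponential moment. The Catalan recursion gives $H*H=(H-G)/s$. The second inequality in (4) holds for the exponential law of rate $\eta$ and is preserved by convolution.

One atom $z_j$ and $n$ atoms $x_j$ have sum $m$ and product mass $e^{-\Lambda}$. This proves the lower bound in (5). For the upper bound, we first split $\sum_rA^{r-1}\gamma^{*r}([m,\infty))$ according to the atoms used.

*No large atom.* More than $2\Lambda$ medium atoms are needed. The contribution is at most $\sum_{r>2\Lambda}4^{-r}\le e^{-\Lambda}$.

*At least two large atoms.* The contribution is at most $\sum_r\binom r2A^{r-1}\mu_2^2|\gamma|^{r-2}\le8A\mu_2^2\le e^{-\Lambda}$.

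*One large atom and fewer than $n$ medium atoms.* The sum is below $m$, because $(n-1)D<nx_j$ for every $j$.

*The large atom $z_j$ and exactly $n$ medium atoms.* For $i<j$ we have $D-x_i>n(D-x_j)$, so all the medium atoms must have index at least $j$. Summing over $j$, the contribution is at most

$$A^n(n+1)\sum_je^{-\Lambda+n(T+j)}(2e^{-T-j})^n\le(4A)^nNe^{-\Lambda}.$$

*One large atom and more than $n$ medium atoms.* The contribution is at most

$$\mu_2\sum_{k>n}(k+1)(Ae^{-T})^k\le2\mu_2(2Ae^{-T})^{n+1}\le(2A)^ne^{-\Lambda}.$$

If the atoms sum to at most $m-1$, then exceeding $b$ requires the exponential variables to sum to more than $\Gamma/2$. By Chernoff's bound with parameter $\eta/2$, this contributes at most $\sum_rA^{r-1}(2|\gamma|)^re^{-\eta\Gamma/4}\le e^{-\Lambda}$. Since $(2A)^n+3\le(4A)^n$, (5) follows.

For the last claim, $|H|\le2|\gamma|$ and

$$\int x^sH(dx)\le\sum_rr^s4^{1-r}\int x^sG(dx)\le C_{s,\eta}\,e^{-T}(\Gamma m)^s.$$

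Here $\Gamma m=8\Lambda^2D/\eta$, $\Lambda\le3T^2$ and $D^s\le e^{T/2}$. So both bounds vanish as $T\to\infty$. ■

**Theorem 1** *Let $M$ satisfy Assumption 1. Let $\kappa$ be a nondecreasing, positive integer-valued function with $\kappa(x)=o(x)$.*

*i) If $\mathbb P(M\ge2)>0$, there are a subexponential law $F$ on $(0,\infty)$, with a positive density and all moments finite, and thresholds $b_s\to\infty$ such that*

$$R_{\kappa(\ell(b_s))}(b_s)\to\infty .$$

*ii) Suppose that $p_n\ge\lambda^n$ for some $\lambda>0$ and all large $n$. Let $h$ be nondecreasing with $h(x)=o(\sqrt{x/\kappa(x)})$. Then $F$ and $(b_s)$ can also be chosen so that, for all large $s$,*

$$R_{\kappa(\ell(b_s))}(b_s)\ge e^{h(\ell(b_s))}.$$

**Proof.** Let $H_0^*$ be the exponential law of rate 1, and put $\Lambda_0=0$. We construct $H_1,H_2,\dots$ in turn from Lemma 2. At stage $s$, choose $\eta_s\in(0,1)$ so small that

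$$\int(e^{\eta_sx}-1)\,(H_0^*+H_1+\dots+H_{s-1})(dx)\le1/s. \tag{6}$$

Then choose $n,N$, in a way specified below, with $nN$ so large that Lemma 2 applies and

$$\int(1+x^s)H_s(dx)\le2^{-s-1}\exp\big(-\max_{r<s}\Lambda_r\big). \tag{7}$$

Let $F=\sum_{s\ge0}H_s$, where $H_0=cH_0^*$ and $c\in[1/2,1]$ makes the total mass 1. This law has a positive density, and by (7) all its moments are finite.

We check that $F$ is subexponential. By (4) and (6),

$$\sum_{r<s}\overline{H_s*H_r}(x)\le\bar H_s(x)\sum_{r<s}\int e^{\eta_sy}H_r(dy)\le(1+1/s)\bar H_s(x).$$

Therefore

$$\overline{F*F}\le\overline{H_0*H_0}+\sum_{s\ge1}(2+3/s)\bar H_s .$$

By (6), $\bar H_{s-1}(x)=o(e^{-\eta_sx})$. By (4), $\bar H_s(x)\ge\bar H_s(0)e^{-\eta_sx}$ for $x\ge0$. So each fixed $\bar H_s$ is $o(\bar F)$. The same holds for $\overline{H_0*H_0}$, because $\eta_1<1$. Hence $\limsup\overline{F*F}/\bar F\le2$. The matching lower limit holds for every law on $(0,\infty)$ with unbounded support.

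Now consider the threshold $b_s$ of stage $s$; clearly $b_s\to\infty$. By (6) and Markov's inequality, earlier stages contribute at most $2e^{-\eta_sb_s}\le e^{-\Lambda_s}$ to $\bar F(b_s)$. By (7), later stages also contribute at most $e^{-\Lambda_s}$. So (2) and (5) give, for all large $s$,

$$\ell(b_s)\le\Lambda_s,\qquad u(b_s)\le6\,\mathbb EM\,(16s)^nNe^{-\Lambda_s}.$$

Apply Lemma 1 with $I_j=[\Gamma x_j,\Gamma(x_j+\frac12))$ and $J_j=[\Gamma z_j,\Gamma(z_j+\frac12))$. Each interval receives at least half the mass of its atom, so we may take $\beta=2^{-n-1}e^{-\Lambda_s}$. For all large $s$ and all $K$, we obtain

$$R_K(b_s)\ge\frac{p_{n+1}^2}{144(\mathbb EM)^2}\Big(\frac N{1024s^2K}\Big)^n,\qquad\ell(b_s)\le10sn^2N. \tag{8}$$

It remains to choose $n$ and $N$ at stage $s$. We do so in terms of a large number $x$. In both cases below, $nN\to\infty$ as $x\to\infty$, and $10sn^2N\le x$. In particular, $\ell(b_s)\le x$ and $\kappa(\ell(b_s))\le\kappa(x)$.

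i) Fix $n\ge1$ with $p_{n+1}>0$, and let $N=\lfloor x/(10sn^2)\rfloor$. Since $N/\kappa(x)\to\infty$, the bound in (8) with $K=\kappa(x)$ exceeds $s$ for large $x$.

ii) Let $N=\lceil3072s^2\lambda^{-2}\kappa(x)\rceil$ and $n=\lfloor\sqrt{x/(10sN)}\rfloor$. For large $x$, the bound is at least $\lambda^23^n/(144(\mathbb EM)^2)$. Also $n\ge c_s\sqrt{x/\kappa(x)}$, with $c_s>0$ independent of $x$. So the bound exceeds both $s$ and $e^{h(x)}$ for large $x$. ■

The estimator of Blanchet and Li stops at the first passage time $T_b$ over $b$, and weights the likelihood ratio by $\mathbb P(M\ge k)$ on $\{T_b=k\}$. Theorem 1 also applies to this estimator when its increments come from a table of $K$ laws. Indeed, on $E_j$ the first $n$ increments sum to less than $\Gamma(m-x_j+n/2)\le b$. So $T_b=n+1$ there, and Lemma 1 holds with $p_{n+1}$ replaced by $\mathbb P(M\ge n+1)\ge p_{n+1}$.

## 4 Renewal bounds and capped tilts

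We turn to the upper bound; the notation of Section 3 is no longer in force. We need the circle version of Pollard's (1974) inequality, stated as Theorem 1.1 in Tao (2018). On $\mathbb R/z\mathbb Z$ with Lebesgue measure, sets $A,B$ of measure $w$ satisfy

$$\int\min(1_A*1_B,r)\ge r\min(2w-r,z),\qquad0\le r\le w. \tag{9}$$

The inequality remains true for functions with values in $[0,1]$ and integral $w$. To see this, approximate one factor at a time in the weak-$*$ topology by indicators of sets of measure $w$. The convolutions then converge pointwise and boundedly.

**Lemma 3** *Let $\tau\ge1$. Consider a random walk started at 0 whose steps lie in $[0,\tau]$ and have density at most $1/w$. For every $y\ge8\tau^2/w$, the walk visits $[y,y+2]$ with probability at least $\tau^{-1}2^{-49\tau/w}$.*

**Proof.** Note that $w\le\tau$. Let $\pi$ be the law of the first position above $\tau$. It is atomless and carried by $(\tau,2\tau]$. Put $\epsilon_k=2^{-k-1}$, and choose $\tau=D_0<D_1<\dots\le2\tau$ with $\pi((D_k,D_{k+1}])=\epsilon_k$.

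Let $\nu_0$ be the step law, $w_0=w$ and $m_0=1$, and define

$$\nu_{k+1}=\nu_k*\nu_k*\tfrac12(\delta_0+\pi),\qquad w_{k+1}=(2-\epsilon_k)w_k,\qquad m_{k+1}=m_k^2\epsilon_k^2/4.$$

Each $\nu_k$ is the law of the walk at a randomized stopping time. The recursions give $w_k\ge2^{k-1}w$ and $\log_2(1/m_k)\le6\cdot2^k$. Consider the following property.

> $(\mathrm P_k)$: The density of $\nu_k$ is at least $m_kf_k$, for some probability density $f_k\le1/w_k$ supported on $[2^k\tau-D_k,\,2^k\tau]$.

Property $(\mathrm P_0)$ holds. Assume $(\mathrm P_k)$, write $a=2^{k+1}\tau$, and take $z\in(D_k,D_{k+1}]$. The support of $f_k$ embeds in $\mathbb R/z\mathbb Z$, which we identify with $(a-z,a]$. The density $f_k*f_k$ is supported in $(a-2z,a]$, so reduction modulo $z$ moves each of its points by $0$ or $z$. Apply (9) to $w_kf_k$ with $r=\epsilon_kw_k$. We obtain

$$f_k*f_k*(\delta_0+\delta_z)\ge\frac{\epsilon_k}{w_k}\psi_z,\qquad0\le\psi_z\le1_{(a-z,a]},\qquad\int\psi_z\ge\min(w_{k+1},z).$$

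One of the two parts $\{z>w_{k+1}\}$ and $\{z\le w_{k+1}\}$ of $(D_k,D_{k+1}]$ has $\pi$-mass at least $\epsilon_k/2$. Let $\psi$ be the $\pi$-average of $\psi_z$ over that part. Then $\nu_{k+1}$ has density at least $m_{k+1}\psi/w_k$.

In the first case, $\psi\le1$ and $\int\psi\ge w_{k+1}\ge w_k$. So $(\mathrm P_{k+1})$ holds with $f_{k+1}=\psi/\int\psi$.

In the second case, $\psi=1$ almost everywhere on $(a-\tau,a]$. Since $w_k\le D_k\le2\tau$, the density of $\nu_{k+1}$ is at least $m_{k+1}/(2\tau)$ on that interval.

Property $(\mathrm P_k)$ forces $2^{k-1}w\le w_k\le2\tau$. So the second case occurs for some $k$ with $2^k\le4\tau/w$. For this $k$ we have $a\le8\tau^2/w\le y$ and $m_{k+1}\ge2^{-48\tau/w}$.

Run the walk to its first position $W\ge y+1-a$. Then $y+1-W\in(a-\tau,a]$, so $[y-W,y+2-W]$ meets $(a-\tau,a]$ in length at least 1. Continue with the stopping rule for $\nu_{k+1}$. The walk stops in $[y,y+2]$ with probability at least $m_{k+1}/(2\tau)$. ■

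We next describe large increments by words. The *letters* are the integers $t\ge t_1$, where $t_1\ge2$, and letter $t$ has a *value* $x_t>0$. For a word $a$, let $|a|$ be its length, $\|a\|$ the sum of its letters, and $x(a)$ the sum of their values.

Generate a random word $\mathbf A$ as follows. At each step, append the letter $t$ with probability $2^{-t}$, and stop with the remaining probability, which is at least $1/2$. Thus $\mathbb P(\mathbf A=a)\ge2^{-\|a\|-1}$. Put

$$X=x(\mathbf A),\qquad\Omega(v)=-\log_2\mathbb P(X\ge v).$$

The function $\Omega$ is nondecreasing, $\Omega(0)=0$ and $\Omega(x(a))\le\|a\|$. Restarting the word when its value first reaches $v$ gives

$$\Omega(v+v')\le\Omega(v)+\Omega(v'),\qquad v,v'\ge0. \tag{10}$$

The next lemma modifies the classical Cramér–Lundberg tilt (see Siegmund (1976)) by capping the probability of each letter.

**Lemma 4** *Let $\tau,w\ge1$ and $c_1=800$. There is a set $U$ of at most $w$ letters such that either $U$ contains every letter $t\le\tau$, or the following holds. There are $\theta>0$ and a law $q$ on the letters, with $q(t)=2^{\theta x_t-t-2}$ for all $t\le\tau$ outside $U$, such that for every $v\ge0$,*

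$$\Omega(v)\le\theta v+\tau+2, \tag{11}$$

$$\Omega(v)\le\max(\theta v,\,c_1\tau^2/w)+c_1\tau/w+\log_2\tau. \tag{12}$$

**Proof.** If there are at most $w$ letters $t\le\tau$, let $U$ consist of them. Otherwise $\tau>w$ and $\tau\ge2$. By continuity, some $\theta>0$ makes

$$q(t)=\min(2^{\theta x_t-t-2},\,1/w),\qquad t\le\tau,$$

a probability law. Let $U=\{t:q(t)=1/w\}$.

Put $y_t=t+2+\log_2q(t)$, so that $y_t\le\min(\theta x_t,\tau+2)$. A letter with $y_t<1$ has $q(t)<2^{-t-1}$. Conditioning $q$ on $\{y_t\ge1\}$ therefore gives a law $q'\le2q$. Draw $t$ from $q'$, draw $\xi$ independently and uniformly from $[0,1]$, and set $Y=y_t-\xi\in[0,\tau+2]$. Then

$$q'(t)\le2^{-t}2^{Y},\qquad Y\le\theta x_t. \tag{13}$$

The density of $Y$ at $y$ is at most $2\sum q(t)$, summed over letters with $y\le y_t\le y+1$. These letters satisfy $q(t)\le2\cdot2^{y-t-2}$ and $2^{y-t-2}\le1/w$. Summing the geometric series, the density is at most $8/w$.

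Consider the walk with steps $Y$, and stop it on its first visit to an interval $[y,y+r]$. Multiplying (13) along the path gives

$$\mathbb P(\text{the walk visits }[y,y+r])\le2^{y+r}\,\mathbb P(X\ge y/\theta).$$

For $y=\theta v$ and $r=\tau+2$, the left side equals 1. This proves (11). For $y=\max(\theta v,c_1\tau^2/w)$ and $r=2$, Lemma 3 with parameters $2\tau$ and $w/8$ bounds the left side below by $(2\tau)^{-1}2^{-784\tau/w}$. This proves (12). ■

**Definition 2** *A scheme of size $K$ is a list $\rho_1,\dots,\rho_K$ of laws on the letters, together with a random sequence of indices $\iota_1,\iota_2,\dots$ in $\{1,\dots,K\}$. For a word $a=(a_1,\dots,a_r)$, we write $Q(a)=\mathbb E\prod_{i\le r}\rho_{\iota_i}(a_i)$.*

For an integer $G\ge1$, a scheme of size at most $GK$ can be *merged* into one of size $K$. Divide the list into $K$ parts of at most $G$ laws, and replace each law by the average of its part. This reduces $Q(a)$ by a factor of at most $G^{|a|}$.

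**Lemma 5** *There is an absolute constant $C_1\ge1$ such that, for all integers $\Lambda,K\ge1$, some scheme of size at most $40K$ satisfies, for every word $a$,*

$$Q(a)\ge C_1^{-|a|-1}\,\Lambda^{-3}\,2^{-C_1\sqrt{\Lambda/K}}\;2^{\min(\Omega(x(a)),\,\Lambda/2)-\|a\|}. \tag{14}$$

**Proof.** We may assume $K\le\Lambda$. Increasing $K$ by a factor of at most 2 and $\Lambda$ by a factor of at most 4, we may also assume that $\Lambda=KN^2$, where $K$ and $N$ are powers of 2. We construct a scheme of size at most $20K$.

*The list.* Let $j_0=-\log_2K$. For integers $j_0\le j\le\log_2N$ and $i\ge0$, put

$$\tau_j=2^jKN,\qquad k_{j,i}=N2^{-i-|j|/2},\qquad w_{j,i}=\tau_j/k_{j,i}\ge1,\qquad\alpha_{j,i}=4^{-i-|j|}.$$

The $\tau_j$'s run from $N$ to $\Lambda$. Let $U_{j,i}$, $\theta_{j,i}$ and $q_{j,i}$ be given by Lemma 4 for $(\tau_j,w_{j,i})$. Let $d$ be the law proportional to $2^{-t/2}$, so that $d(t)\ge2^{-t/2-1}$. This is a hazard rate twist in the sense of Juneja and Shahabuddin (2002). When $U_{j,i}$ contains every letter up to $\tau_j$, set $q_{j,i}=d$. Since $\sum\alpha_{j,i}<3$, there is a law $\bar q$ with $\bar q\ge\alpha_{j,i}q_{j,i}/3$ for all $j,i$.

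Let $B=\bigcup_{j\le0}U_{j,0}$. For letters $t\le\Lambda$, define $\varphi(t)=1$ if $t\in B$, and $\varphi(t)=\max\{\alpha_{j,i}:t\in U_{j,i}\}$ otherwise. Then $0<\varphi\le1$ and

$$\sum_t\varphi(t)\le\sum_{j\le0}w_{j,0}+\sum_{j,i}\alpha_{j,i}w_{j,i}\le4K+12K.$$

Pack these letters greedily into at most $16K+1$ bins, each of $\varphi$-weight at most 2. Normalizing $\varphi$ on a bin gives a law that assigns each of its letters probability at least $\varphi(t)/2$. The list consists of the bin laws, the laws $q_{j,0}$ with $j\le0$, $\bar q$ and $d$. It has at most $20K$ entries.

*The indices.* Draw $J$ uniformly from $\{j_0,\dots,0\}$, a set with at most $\Lambda$ elements. Independently, draw a guide word from the law

$$\mu(a)\ \propto\ \mathbb P(\mathbf A=a)\,2^{\min(\Omega(x(a)),\Lambda)}.$$

Since $\mathbb P(2^{-\Omega(X)}\le r)\le r$, the normalizing constant is at most $1+\Lambda\log2\le2\Lambda$. Hence

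$$\mu(a)\ge2^{\Omega(x(a))-\|a\|}/(4\Lambda)\qquad\text{if }\|a\|\le\Lambda. \tag{15}$$

At each step choose, independently and uniformly, one of four options: use $q_{J,0}$; use $\bar q$; use $d$; or read the next letter of the guide word and use the law of its bin. If there is no such letter or bin, use $d$.

If $\|a\|>\Lambda$, choosing $d$ at every step gives $Q(a)\ge8^{-|a|}2^{\Lambda/2-\|a\|}$, which implies (14). From now on, let $\|a\|\le\Lambda$.

*Splitting the word.* We declare some letters of $a$ *guided*, and place the others in *groups* labelled by pairs $(j,i)$. Letters are counted with multiplicity. The *scale* of $t$ is the least $j$ with $t\le\tau_j$.

All letters in $B$ are guided. Let $n_j$ count the other letters of scale $j$. Let $j^*$ be the largest $j\in(j_0,0]$ with $n_j\ge4c_1k_{j,0}$, or $j^*=j_0$ if there is none. The letters outside $B$ of scale at most $j^*$ form the group $(j^*,0)$.

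For $j>j^*$ we have $n_j\le4c_1k_{j,0}$. When $j\le0$ this follows from the choice of $j^*$. When $j>0$ it follows from $n_j\le2\Lambda/\tau_j=2N2^{-j}$.

Fix $j>j^*$ and consider these $n_j$ letters. Let $e(t)$ be the least $i$ with $t\in U_{j,i}$, and let $n_{j,i}$ count the letters with $e(t)>i$. Let $i_j$ be the least $i$ with $n_{j,i}\ge4c_1k_{j,i}$, or $\infty$ if there is none. The letters with $e(t)>i_j$ form the group $(j,i_j)$, and the rest are guided. Give each of the $n_j$ letters the weight $\alpha_{j,\min(e(t),i_j)}$.

Letters in $B$ or in the group $(j^*,0)$ receive weight 1. For each $j>j^*$,

$$\sum_t\min(e(t),i_j)=\sum_{i<i_j}n_{j,i}\le8c_1k_{j,0}.$$

Since $\sum_j(|j|+2)k_{j,0}=O(N)$, the product of all the weights is at least $2^{-CN}$, with $C$ absolute.

*The gain from the tilts.* Let $a'$ be the subword of grouped letters and $a''$ the subword of guided letters. A letter $t$ in group $(j,i)$ satisfies $t\le\tau_j$ and $t\notin U_{j,i}$. Define its gain as $g(t)=\max(\theta_{j,i}x_t,\,t/2)$, and let $g(a')$ be the total gain. We claim that

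$$\Omega(x(a'))\le g(a')+c_1N+\log_2\Lambda. \tag{16}$$

This is trivial if $a'$ is empty. Otherwise, let $(j,i)$ be a nonempty group with the smallest $\theta_{j,i}$. Then $g(a')\ge\theta_{j,i}\,x(a')$. If $j=j_0$, then $\tau_j=N$, and (11) gives (16). If $j>j_0$, the group contains at least $4c_1k_{j,i}$ letters exceeding $\tau_j/2$. Hence $g(a')\ge c_1k_{j,i}\tau_j=c_1\tau_j^2/w_{j,i}$. Now (12) gives (16), because $\tau_j/w_{j,i}\le N$.

*Conclusion.* Restrict to the event that $J=j^*$, that the guide word is $a''$, and that the following option is chosen at each step. At a guided letter, read the guide word. At a grouped letter, use whichever of $d$ and its tilt option gives the letter more probability. The tilt option is $q_{J,0}$ for the group $(j^*,0)$ and $\bar q$ for the other groups.

Including the factor $1/4$ for the option, a guided letter contributes at least its weight divided by 8. A grouped letter contributes at least its weight times $2^{g(t)-t}/48$. With (15), we obtain

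$$Q(a)\ge\frac{48^{-|a|}\,2^{-CN}}{4\Lambda^2}\;2^{\Omega(x(a''))+g(a')-\|a\|}.$$

Inequalities (16) and (10) now give (14). ■

## 5 Algorithm and upper bound

Lemma 5 and merging both lose a constant factor per letter. Subexponentiality allows us to absorb any such factor, provided only sufficiently large increments are treated as letters.

Fix $\delta>0$ with $\mathbb Ee^{3\delta M}<\infty$. Given $C_0\ge1$, put $A=C_0(1-e^{-\delta})^{-2}$. Let $\chi(v)=\inf\{x:\bar F(x)\le v\}$. This function is nonincreasing, and $\chi(V)$ has law $F$ when $V$ is uniform on $(0,1)$. Assign to the letter $t\ge t_1$ the *cell* $(2^{-t}/A,\,2^{1-t}/A]$ and the value $x_t=\chi(2^{-t}/A)$. Let $x_*=\chi(2^{1-t_1}/A)$.

**Lemma 6** *If $F$ is subexponential and $t_1$ is large enough, then $x_*>0$, and there is a constant $C$ such that $\mathbb P(X>y)\le C\bar F(y)$ for all real $y$.*

**Proof.** Let $F_x$ be the restriction of $F$ to $[x,\infty)$, and put $\eta=1/(4A)$. For $y\ge x>0$,

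$$\mathbb P(Z_1^++Z_2^+>y)\ge2(1-|F_x|)\bar F(y)+\overline{F_x*F_x}(y).$$

Choose $x'>0$ with $2|F_{x'}|<\eta$. By subexponentiality, $\overline{F_{x'}*F_{x'}}(y)\le\eta\bar F(y)$ for all $y$ at least some $y'\ge x'$.

For $x\ge y'$ we then have $\overline{F_x*F_x}\le\eta\bar F_x$ everywhere. For $y\ge x$ this follows from $F_x\le F_{x'}$, and for $y<x$ it follows from $|F_x|\le\eta$. By induction, $\overline{F_x^{*r}}\le\eta^{r-1}\bar F$.

Take $t_1$ so large that $x_*\ge y'$. On the cell of $t+1$, which has length $2^{-t}/(2A)$, we have $\chi\ge x_t\ge x_*$. Hence, for $y\ge0$,

$$\mathbb P(X>y)\le\sum_{a:\,x(a)>y}2^{-\|a\|}\le\sum_{r\ge1}(2A)^r\,\overline{F_{x_*}^{*r}}(y)\le4A\bar F(y).$$

For $y<0$, use $\bar F(y)\ge\bar F(0)>0$. ■

Algorithm 1 turns a scheme of size $K$ into a $K$-law sampler. The law of the index sequence may depend on $n$.

---

**Algorithm 1**

**STEP 0:** For each law $\rho_k$ in the list, let $\tilde\rho_k$ be the law of $\chi(V)$, where $V$ is generated as follows. With probability $e^{-\delta}$, it is uniform on $(0,1)$. Otherwise, it is uniform on the cell of a letter drawn from $\rho_k$.

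**STEP 1:** Draw $n$ with probability $p_ne^{3\delta n}/\mathbb Ee^{3\delta M}$. Draw the indices $\iota_1,\iota_2,\dots$ and set $r\leftarrow1$.

**STEP 2:** For $i=1,\dots,n$, draw $Z_i$ from $\tilde\rho_{\iota_r}$. After each draw, independently with probability $1-e^{-\delta}$, set $r\leftarrow r+1$.

**STEP 3:** Return $L=(d\mathbb P/d\mathbb Q)\,I(Z_1+\dots+Z_n>b)$.

---

**Theorem 2** *Let $F$ be a subexponential law on $\mathbb R$, and let $M$ satisfy Assumption 1.*

*i) For every $\varepsilon>0$ there are constants $C$ and $b_0$ such that, for all $b\ge b_0$ and all $K\ge1$,*

$$R_K(b)\le C\,\ell^3\exp\big(\varepsilon\sqrt{\ell/K}\big).$$

*For $K=1$, the bound is achieved with increments that are i.i.d. and independent of the count.*

*ii) If $K(b)\ge c\,\ell(b)$ for some $c>0$, then $R_{K(b)}(b)\to1$ as $b\nearrow\infty$.*

**Proof.** Put $y_n=b-nx_*$. Suppose that for some $\Delta$, for each $n$, and for every word with $x(a)>y_n$, the scheme satisfies

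$$Q(a)\ge\frac{C_0^{-|a|}\,2^{-\|a\|}}{\Delta\,\max\big(\mathbb P(X>y_n),\bar F(b)\big)}. \tag{17}$$

We claim that then

$$L\le C\Delta\bar F(b), \tag{18}$$

where $C$ depends only on $F$, $M$, $\delta$ and $C_0$.

Condition on $n$, and take $v\in(0,1)^n$ with $\sum_i\chi(v_i)>b$. The coordinates that lie in cells spell a word $a$. The other coordinates have $\chi(v_i)\le x_*$, so $x(a)>y_n$. Restrict to the event that $r$ advances exactly after the coordinates that lie in cells. This shows that the density of $(V_1,\dots,V_n)$ at $v$ is at least

$$e^{-2\delta n}\big(A(1-e^{-\delta})^2\big)^{|a|}\,2^{\|a\|}Q(a)=e^{-2\delta n}C_0^{|a|}\,2^{\|a\|}Q(a).$$

Lemma 6 and (3) give $\mathbb P(X>y_n)\le Ce^{\delta n}\bar F(b)$. By (17), the density is therefore at least $e^{-3\delta n}/(C\Delta\bar F(b))$. Mapping by $\chi$ and including the law of the count proves (18).

For the rest of the proof, assume $\ell\ge1$ and let $\Lambda=\lceil3\ell\rceil$. Then $\Lambda\le4\ell$ and $2^{-\Lambda/2}\le\bar F(b)$.

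i) Choose an integer $G$ with $2C_1/\sqrt G\le\varepsilon$, and take $C_0=40GC_1$. Apply Lemma 5 with $GK$ in place of $K$, and merge the scheme to size $K$. If $x(a)>y_n$, then $2^{-\Omega(x(a))}\le\mathbb P(X>y_n)$. So (17) holds with $\Delta=C_1\Lambda^3e^{\varepsilon\sqrt{\ell/K}}$.

By (18), $\mathbb E^{\mathbb Q}L^2\le C\Delta\bar F(b)u(b)$, and (2) completes the bound. The list does not depend on $n$, so for $K=1$ all increments are drawn independently from $\tilde\rho_1$.

ii) Start from the list consisting of $d$ and the point masses at the letters $t\le\Lambda$. It has at most $\Lambda$ entries. With probability $1/2$, use $d$ at every step. Otherwise, draw a word from the law of $\mathbf A$ given $X>y_n$ and follow it with point masses. Use $d$ at letters above $\Lambda$ and after the word ends. For $x(a)>y_n$ this gives

$$Q(a)\ge\frac{2^{-\|a\|}}{4\,\mathbb P(X>y_n)}\quad\text{if }\|a\|\le\Lambda,\qquad Q(a)\ge2^{-|a|-1}\,2^{\Lambda/2-\|a\|}\quad\text{if }\|a\|>\Lambda.$$

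For large $b$, the scheme can be merged to size $K(b)-2$ with $G=\lceil8/c\rceil$. Then (17) holds with $C_0=2G$ and $\Delta=4$. The resulting sampler has $L\le C\bar F(b)$, so it is already strongly efficient.

To make the relative error vanish, we add a one-big-jump component, following Juneja (2007) and Murthy, Juneja and Blanchet (2014). Draw $n$ with probability $np_n/\mathbb EM$. Draw one uniformly chosen increment from $F$ conditioned on $(b,\infty)$, and the others from $F$. This component uses two laws. Its density with respect to $\mathbb P$ is $\#\{i:Z_i>b\}/(\mathbb EM\,\bar F(b))$.

Use this component with probability $1-\zeta$ and the previous sampler with probability $\zeta$. The mixture is a $K(b)$-law sampler, and

$$\mathbb E^{\mathbb Q}L^2=\mathbb E^{\mathbb P}L\le\frac{\mathbb EM\,\bar F(b)}{1-\zeta}\,u(b)+\frac{C\bar F(b)}\zeta\,\mathbb P\big(S_M>b,\ \max_{i\le M}Z_i\le b\big).$$

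The last probability is at most $\mathbb P(\sum_{i\le M}Z_i^+>b)-\mathbb P(\max_{i\le M}Z_i>b)$. Both terms are asymptotic to $\mathbb EM\,\bar F(b)$, so the difference is $o(\bar F(b))$. Thus $\limsup R_{K(b)}(b)\le1/(1-\zeta)$. Let $\zeta\searrow0$, and note that $R_K\ge1$ always. ■

**Example 1 (Geometric and Pólya sums)** Let $M$ be geometric or negative binomial, so that Theorem 1 ii) applies. Take $K=\lceil\ell^\alpha\rceil$ with $0\le\alpha<1$. Every subexponential law satisfies

$$\log R_K(b)=o\big(\ell^{(1-\alpha)/2}\big).$$

Every nondecreasing function that is $o(\ell^{(1-\alpha)/2})$ is exceeded, along a sequence of thresholds, by $\log R_K(b)$ for some subexponential law. At $\alpha=1$ the relative error can be made to vanish. In particular, a single i.i.d. proposal always achieves $e^{o(\sqrt\ell)}$. No fixed number of laws gives a better guarantee over the class, however the sampler switches between them.

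We close with the limits of these results. The lower bound concerns importance sampling and specially constructed laws. It makes no claim about conditional Monte Carlo, or about Pareto or Weibull increments. Theorem 2 does not bound the time needed to build the table, draw the indices or evaluate the likelihood ratio. For $K=o(\ell)$ of order at least $\ell/\log^2\ell$, we have not determined whether the factor $\ell^3$ can be removed. Finally, for counts lighter than geometric with $\mathbb P(M\ge2)>0$, the theorems identify order $\ell$ as the table size needed for strong efficiency, but not the growth of the variance below that size.
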